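\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\begin{document}

\title{Linearly Stable Non-Line-of-Sight Localization of Every Non-Contractible Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $N$ points in $\R^k$ from distance measurements, an unknown subset of which carry arbitrarily large positive biases. Ekambaram, Fanti and Ramchandran proved that a semidefinite program is exact if the unbiased links form a non-contractible network and there is no other noise. We remove the second assumption. A sequence of $N$ semidefinite programs locates every non-contractible network with error $O(\eps)$ under additional noise of size $\eps$. The algorithm runs in polynomial time, uses no noise parameters and needs no general position assumption. The bound is uniform in the biases. The original program, by contrast, can have error of order $\eps^{2^{-N}}$. For planar networks with integer coordinates of size $K\ge N$, the constant in our bound is $K^{O(N)}$, and every exact estimator has a worst-case constant $K^{\Omega(N)}$.
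\end{abstract}

{\bf\em Keywords:} Non-line-of-sight localization, semidefinite programming, error bounds, equilibrium stresses.

\section{Introduction}

A range measured along a reflected path is too long, sometimes by a large amount, and the receiver seldom knows which ranges are affected. Ekambaram, Fanti and Ramchandran \cite{efr} treated these non-line-of-sight (NLOS) errors by adding nonnegative bias variables to the semidefinite programming (SDP) relaxation of \cite{by,sy}. Their main theorem says that the relaxation is exact when the line-of-sight (LOS) links form a \emph{non-contractible} network and thermal noise is absent. They left open whether the method is robust to thermal noise, and which graphs are non-contractible.

Linear error bounds are known for localization without biases under further assumptions on the network. They cover generic globally rigid planar networks, by nonconvex least squares \cite{asmf}, lateration graphs in general position \cite{av}, and random geometric graphs \cite{jm}. Tseng \cite{tseng} proved a square-root bound for the second-order cone relaxation. It applies to those sensors that the noisy relaxation positions uniquely, and there may be none. A linear bound also follows from Hoffman's inequality \cite{hoff} if the linearized LOS constraints already determine the network.

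Non-contractibility is weaker than this last condition. It also allows special positions, such as collinear nodes, where uniqueness must be certified in several stages \cite{cg}. The best general bounds we know in that setting are those of Wang and Pang \cite{wp} and Sturm \cite{sturm}. They have order $\eps^{2^{-s}}$, where the singularity degree $s$ can grow linearly with $N$.

We prove a bound of order $\eps$ under non-contractibility alone (Theorem~\ref{thm:main}). If only part of the network is determined by the LOS links, the bound holds on that part. It also holds when the LOS links share an unknown common bias. Section~\ref{sec:val} shows that the program of \cite{efr} does suffer the exponent $2^{-N}$, so that a change of algorithm is needed, and that our constant has the best possible order of growth. We also identify the graphs that are non-contractible on a set of positions of positive measure (Theorem~\ref{thm:graph}).

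The estimator minimizes the largest residual, then the next largest, and so on. This principle is not new. It is an additive version of the tight Lipschitz extension of Sheffield and Smart \cite{ss}. Scalar tight extensions are stable by a maximum principle \cite{krss,ss}, but the amplifier example in \cite{ss} shows that this fails for vectors. For general convex sets, lexicographic optimization can even be destroyed by arbitrarily small solver errors \cite{ass}. Our contribution is the linear bound around the true network, in both the noise and the solver tolerance. The proofs use positive stresses as in Connelly's spider webs \cite{con}, a Hoffman-type lemma, and the sign-compatible decomposition used in linear programming sensitivity \cite{cgst}.

\section{Problem Setup}

There are $N$ agents at unknown positions $X=(x_i)$ in $\R^k$, and $M$ anchors at known positions $A$. The set $E$ consists of $m$ measured links, each with at least one agent end. A \emph{placement} $Z$ assigns a point to each agent and leaves the anchors in place. A \emph{displacement} $u\in\R^{kN}$ is a difference of two placements, so it vanishes on the anchors. For $e=(i,j)$ write $z_e=z_i-z_j$ and $u_e=u_i-u_j$. Let $d_e=|x_e|$, where $|\cdot|$ is the Euclidean norm. We assume that $d_e>0$, and that each agent is joined to an anchor by a path in $E$.

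The measured squared distances in \cite{efr} are $y_e=d_e^2+b_e+n_e$. Here $n_e$ is thermal noise, $b_e\ge0$, and $b_e=0$ on an unknown set $L\subseteq E$ of LOS links. We use only the following property of the total error $w_e=y_e-d_e^2$. For some $\beta\in\R$ and $\eps\ge0$,
\begin{equation}\label{eq:model}
w_e\ge\beta\quad(e\in E),\qquad w_e\le\beta+\eps\quad(e\in L).
\end{equation}
The model of \cite{efr} satisfies this with $\beta=-\|n\|_\infty$ and $\eps=2\|n\|_\infty$. The estimator sees the graph, $A$ and $y$. It does not see $L$, $\beta$ or $\eps$.

\emph{Definition:} Agent $i$ is \emph{pinned} by $L$ if every placement with $|z_e|\le d_e$ for all $e\in L$ has $z_i=x_i$. The LOS network is \emph{non-contractible} if all agents are pinned.

The definition in \cite{efr} also allows placements in higher dimensions, and the two are equivalent. Indeed, suppose all agents are pinned. A higher-dimensional placement that lengthens no link of $L$ projects to $X$, so its extra coordinates agree across links of $L$. They then vanish, because a pinned agent is joined to an anchor within $L$.

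An agent that is not pinned is not identifiable in general. If $Z$ moves it without lengthening a link of $L$, then $y_e=\max(d_e^2,|z_e|^2)$ is noiseless data with nonnegative biases for both $X$ and $Z$.

Our bounds involve the diameter $D$ of the set of true node positions and one condition number. Let $R$ be the rigidity matrix, with rows $R_eu=\langle x_e,u_e\rangle$. Let $Q$ be the matrix whose rows are the $R_e$, all differences $R_e-R_f$, and the $k$ coordinates of each map $u\mapsto u_e$. Put
\[
\kappa=\max_B\sum_{a,b}|(B^{-1})_{ab}|,\qquad \lambda=kN\kappa,
\]
where $B$ ranges over the nonsingular square submatrices of $Q$. These numbers depend only on the positions and the graph. The $1\times1$ submatrices show that
\begin{equation}\label{eq:kappa}
1/\lambda\le1/\kappa\le d_e\le D\qquad(e\in E).
\end{equation}

\section{SDP Relaxation}

Let $\ell_e(Z,Y)$ be the affine function obtained from $|z_e|^2$ by replacing each inner product $\langle z_i,z_j\rangle$ of agents with $Y_{ij}$. The program of \cite{efr}, which we call \textbf{Algorithm 1}, is
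\[
\min_{b\ge0,\ Y\succeq ZZ^T}\ \sum_{e\in E}\bigl(\ell_e(Z,Y)+b_e-y_e\bigr)^2 .
\]
Its objective is zero at every placement that respects the measurements as upper bounds. A little positive noise can make this set very large.

We instead maximize the smallest bias, fix one agent, and repeat. Let $U$ be the set of agents not yet fixed. Let $E_U$ be the set of links with an end in $U$, and $\partial U$ the set of links with exactly one. Define
\[
r_e(Z)=|z_e|^2-y_e,\qquad t(Z)=\max_{e\in E_U}r_e(Z).
\]
If $Y\succeq ZZ^T$ then $\ell_e(Z,Y)\ge|z_e|^2$, with equality at $Y=ZZ^T$. So minimizing $t$ over the positions in $U$ is the SDP that maximizes $\min_e b_e$ subject to $\ell_e+b_e=y_e$ on $E_U$. Its dual maximizes
\[
g(\omega)=\min_{(z_i)_{i\in U}}\sum_{e\in E_U}\omega_er_e(Z)
\]
over probability vectors $\omega$ on $E_U$.

\medskip
\noindent\textbf{Algorithm 2} (solver tolerance $\eta\ge0$). Start with all agents in $U$. Repeat until $U$ is empty:
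\begin{enumerate}
\item Find positions $z_i\in\conv(A)$ for $i\in U$, and a probability vector $\omega$, with $t(Z)-g(\omega)\le\eta^2$.
\item Choose a link of largest weight $\omega_e$ in $\partial U$. Let $i$ be its end in $U$.
\item Fix agent $i$ at $\hat x_i=z_i$ and remove it from $U$.
\end{enumerate}
\medskip

Projection onto $\conv(A)$ lengthens no link and does not move fixed nodes. Hence the minimum in $g$ may be taken over $\conv(A)$, and Step 1 is feasible by the minimax theorem.

Our results hold for all choices in Steps 1 and 2. Adding a constant to all $y_e$ does not change the permitted choices. \emph{We therefore take $\beta=0$ in the proofs of the upper bounds.}

Let $R_U$ be the part of $R$ with rows in $E_U$ and columns belonging to $U$. A \emph{$U$-stress} is a vector $\sigma\ge0$ on $E_U$ with $R_U^T\sigma=0$. The next lemma lets us compare the computed weights with a stress of the true network.

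\begin{lemma}\label{lem:split}
Every $\omega\ge0$ on $E_U$ can be written as $\sigma+\rho$, where $\sigma$ is a $U$-stress, $\rho\ge0$, and $\|\rho\|_1\le\kappa\|R_U^T\omega\|_\infty$.
\end{lemma}

\begin{proof}
Choose a $U$-stress $\sigma\le\omega$ with $\|\sigma\|_1$ maximal. Put $\rho=\omega-\sigma$ and $F=R_U^T\omega$. By maximality, the support of $\rho$ carries no nonzero $U$-stress. The nonnegative solutions of $R_U^T\rho'=F$ supported there thus form a bounded polyhedron, which contains $\rho$. On its support, each nonzero vertex equals $B^{-T}F'$, for a nonsingular square submatrix $B$ of $R$ and a subvector $F'$ of $F$. So all vertices have $\ell_1$ norm at most $\kappa\|F\|_\infty$, and so does $\rho$.
\end{proof}

\subsection{Non-cooperative case}

With one agent, the qualitative bound also follows from classical sensitivity theory \cite{rob}. We give a direct proof because it shows how the square root is avoided.

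\begin{thm}\label{thm:one}
Let $N=1$ and $\eta=0$, and assume \eqref{eq:model}. If $x$ lies in the convex hull of its LOS anchors, possibly on the boundary, then $|\hat x-x|\le\kappa\eps$.
\end{thm}

\begin{proof}
Put $v=\hat x-x$ and let $t$ be the optimal value. Orient all links so that $x_e=x-a_e$, where $a_e$ is the anchor end. Optimality gives $\sum_e\omega_ex_e=-v$. Therefore
\[
t=\sum_e\omega_er_e(\hat x)=-|v|^2-\omega\cdot w .
\]
Every stress $\sigma$ satisfies $t\|\sigma\|_1\ge\sum_e\sigma_er_e(\hat x)\ge-\sigma\cdot w$. The hypothesis provides a nonzero stress on $L$, so $t\ge-\eps$.

Write $\omega=\sigma+\rho$ as in Lemma~\ref{lem:split}, with $\mu=\|\rho\|_1\le\kappa|v|$. Since $\rho\cdot w\ge0$, we get $t\le-|v|^2+(1-\mu)t$. Thus $|v|^2\le\mu\eps\le\kappa|v|\eps$.
\end{proof}

\subsection{Cooperative case}

With several agents, one program may leave most positions badly determined. The dual weights identify an agent that is well determined, and Algorithm 2 fixes only that agent.

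\begin{thm}\label{thm:main}
Assume \eqref{eq:model}. Algorithm 2 has the following properties.
\begin{itemize}
\item[(a)] For all $\eps,\eta\ge0$, every agent pinned by $L$ satisfies
\[
|\hat x_i-x_i|\le\bigl(13\sqrt m\,\kappa^3D^3\bigr)^N(\kappa\eps+\eta).
\]
\item[(b)] Suppose the LOS network is non-contractible and $\eta=0$. Then, for all $\eps\ge0$,
\[
\max_i|\hat x_i-x_i|\le D\lambda^2\eps .
\]
If $\lambda^2\eps<1$, then moreover $\|\hat X-X\|_1\le\lambda\eps$, the norm being taken over all $kN$ coordinates.
\item[(c)] For rational $A$, $y$ and $0<\eta<1$, it can be run in time polynomial in the input length and $\log(1/\eta)$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) extends the proof of Theorem~\ref{thm:one} to show that each round multiplies the error by at most a constant. Part (b) treats all rounds at once, which avoids the $N$th power. The details are in Appendix~\ref{app:main}.
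\end{proof}

The case $\eps=\eta=0$ gives exact recovery under the hypothesis of \cite{efr}. Three further consequences follow.

\emph{Gaussian noise:} If the $n_e$ are centered Gaussians of variance $s^2$, the expected maximum error in (b) is at most $2D\lambda^2s\sqrt{2\ln(2m)}$. The biases may depend on the noise.

\emph{Integer positions:} Suppose all coordinates are integers of absolute value at most $K\ge2$. The rows of $Q$ are then integral, with $\ell_1$ norm at most $8kK$. Cramer's rule gives $\kappa\le(kN)^2(8kK)^{kN}$. For fixed $k$, the constant in (b) is therefore $K^{O(N)}$.

\emph{Nearby positions:} Suppose each agent of $X'$ is within $\gamma\le D$ of its position in a non-contractible $X$. Data satisfying \eqref{eq:model} for $X'$ satisfy it for $X$ with $\eps+16D\gamma$. So $X'$ is recovered to within $\gamma+D\lambda^2(\eps+16D\gamma)$, with the constants of $X$, even if $X'$ is contractible.

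\emph{Remark:} The graphs on which the hypothesis holds with positive probability can be identified by combining Tutte's rubber band construction \cite{tutte,cgt2} with the results of \cite{ght,cgt}. Recall that a graph is \emph{generically globally rigid} in $\R^k$ if its edge lengths determine, up to isometry, every configuration with algebraically independent coordinates. The short deduction is in Appendix~\ref{app:graph}.

\begin{thm}\label{thm:graph}
Let $N\ge1$ and $M\ge k+1$. Let $G$ consist of the links in $L$ and all pairs of anchors. The positions $(X,A)$ at which $L$ is non-contractible have positive Lebesgue measure if and only if $G$ is generically globally rigid in $\R^k$.
\end{thm}

\section{Validation}\label{sec:val}

We test Theorem~\ref{thm:main} against two planar families that can be analyzed exactly. Let $\xi_j=(1,0)$ for odd $j$ and $\xi_j=(0,1)$ for even $j$. We use the fact, from \cite{efr}, that an agent in the convex hull of LOS neighbors that are pinned or are anchors is itself pinned. Indeed, if $x=\sum_j\sigma_jp_j$ is a convex combination, then $\sum_j\sigma_j(|z-p_j|^2-|x-p_j|^2)=|z-x|^2$.

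\subsection{Comparison with Algorithm 1}

Place an anchor at $x_0=0$. For $1\le j\le N$, place an agent at $x_j=x_{j-1}+\xi_j$ and an anchor at $a_j=x_j+\xi_j$. Join $x_j$ to $x_{j-1}$ and to $a_j$ by LOS links. Each agent is the midpoint of these two neighbors, so this \emph{staircase} is non-contractible. It is a geometric form of the repeated squaring examples for error bounds \cite{wp,sturm}.

\begin{prop}
Let $N\ge2$, $0<\eps\le1/4$ and $\theta_j=\frac12(4\eps)^{2^{-j}}$. Suppose $\eps\le n_e\le2\eps$ on every link of the staircase. Then Algorithm 1 has an optimal solution with error at least $\theta_N$. The analytic center of its optimal set has error at least $\theta_{N-1}/(3N+2)-2\eps$.
\end{prop}

\begin{proof}
Use the formula for $\theta_j$ when $j\ge1$, and set $\theta_0=\phi_0=0$ and $\phi_j=\theta_{j-1}/2$. Then $\theta_j$ is nondecreasing, $\theta_1^2=\eps$, and $\theta_j^2=\phi_j$ for $j\ge2$. Let $z_j=x_j+\phi_j\xi_j+\theta_j\xi_{j+1}$. We have
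\begin{align*}
z_j-z_{j-1}&=(1-\phi_j)\xi_j+(\theta_j-\phi_{j-1})\xi_{j+1},\\
a_j-z_j&=(1-\phi_j)\xi_j-\theta_j\xi_{j+1}.
\end{align*}
Both squared lengths are at most $(1-\phi_j)^2+\theta_j^2$. This equals $1+\eps$ for $j=1$ and is at most $1$ for $j\ge2$. So $Z$, with $Y=ZZ^T$ and suitable $b\ge0$, has objective zero.

The optimal set is therefore an affine section of the cone of positive semidefinite matrices
\[
W=\begin{pmatrix}Y&Z\\Z^T&I_2\end{pmatrix}\oplus\operatorname{diag}(b)
\]
of order $p=3N+2$. It is bounded, since each agent is linked to an anchor. It has a positive definite point, with $Z=X$ and $Y=XX^T+\frac\eps4I$.

The analytic center $W^*$ maximizes $\log\det W$ on this set. Hence $\operatorname{tr}((W^*)^{-1}W)=p$ for every optimal $W$. This gives $W\preceq pW^*$, so $(pW^*-W)/(p-1)$ is optimal too.

Let $\psi=\langle z_{N-1}-x_{N-1},\xi_N\rangle$. At every optimal point,
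\[
2-\psi\le|a_N-z_{N-1}|\le2\sqrt{1+2\eps},
\]
so $\psi\ge-2\eps$. The solution constructed above has $\psi=\theta_{N-1}$. Thus $p\,\psi(W^*)\ge\theta_{N-1}-2(p-1)\eps$.
\end{proof}

For $N=10$ and $\eps=10^{-16}$ we get $\theta_N>0.48$, on links of unit length. To guarantee error $0.1$ on the staircase, Algorithm 1 needs $\Omega(2^N)$ bits of measurement accuracy. By Theorem~\ref{thm:main}(b), $O(N\log N)$ bits suffice for Algorithm 2.

\subsection{Sharpness of the constant}

Call an estimator \emph{exact} if it recovers every non-contractible network from error-free measurements.

\begin{prop}
Let $N=4J$ and let $K>J$ be an integer. There is a non-contractible planar network with integer coordinates in $[-2K,2K]$ on which every exact estimator has error at least $\frac15K^{J-1}\|n\|_\infty$, for some arbitrarily small noise vectors $n\ne0$ and no biases.
\end{prop}

\begin{proof}
Level $0$ consists of four anchors at $(\pm K,\pm K)$. For $1\le j\le J$, level $j$ consists of four agents at the corners of a centered rectangle. It is obtained from the previous rectangle by reducing the half-width in direction $\xi_j$ by one. Each agent $x$ of level $j$ lies inside a side of the previous rectangle parallel to $\xi_j$. Join it to both ends of that side, and to two new anchors at $x\pm(K\xi_j+\xi_{j+1})$.

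Each agent is interior to the convex hull of these four neighbors. So this network and all nearby placements are non-contractible.

Let $u$ move every agent of level $j$ by
\[
\tau_j=(-K)^{j-1}(\xi_j-K\xi_{j+1}).
\]
Then $\tau_j\perp K\xi_j+\xi_{j+1}$, and $\tau_j-\tau_{j-1}\perp\xi_j$ for $j\ge2$. Hence $R_eu=0$, except between levels $0$ and $1$, where $|R_eu|\le2K$.

For small $s>0$, the exact squared lengths of $X+su$ are thus measurements of $X$ with $\|n\|_\infty\le5Ks$. An exact estimator must return $X+su$. Its error on level $J$ is at least $sK^J$.
\end{proof}

So no exact estimator has a rate better than linear on all networks, and the constant must depend on the positions. For $K\ge N$, the best worst-case constant in the plane is $K^{\Theta(N)}$.

\section{Conclusion}

Non-contractibility suffices for localization with error linear in the thermal noise, in polynomial time and whatever the NLOS biases. The exponent $2^{-N}$ belongs to the single relaxation, and is removed by fixing agents in the order given by the dual weights. Our constants are worst-case quantities. We have not determined their size on random networks, or whether the constant of Theorem~\ref{thm:main}(b) holds in the generality of part (a).

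\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Recall that $w\ge0$ on $E$ and $w\le\eps$ on $L$. For every displacement $v$,
\begin{equation}\label{eq:expand}
r_e(X+v)=2R_ev+|v_e|^2-w_e .
\end{equation}

\subsection{Proof of part (a)}

\begin{lemma}\label{lem:stress}
If $U$ contains a pinned agent $i$, there is a nonzero $U$-stress supported in $L$.
\end{lemma}

\begin{proof}
Otherwise Gordan's theorem of the alternative gives $u$ supported on $U$ with $R_eu<0$ for all $e\in L\cap E_U$. This condition is open, so we may assume $u_i\ne0$. For small $s>0$, the placement $X+su$ moves $i$ and lengthens no link of $L$. This is a contradiction.
\end{proof}

Put $\Theta=\kappa D\ge1$ and $\tau=\kappa\eps+\eta$.

\begin{lemma}\label{lem:round}
Suppose that at the start of a round $U$ contains a pinned agent, and all fixed agents have error at most $\delta$. Then the agent fixed in that round, whether pinned or not, has error at most $\delta+12\sqrt m\,\Theta^3(\delta+\tau)$.
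\end{lemma}

\begin{proof}
Let $(Z,\omega)$ be the pair found in Step 1, and let $t=t(Z)$. All sums are over $E_U$. Let $h$ equal $Z-X$ outside $U$ and zero on $U$. Then $|h_e|\le\delta$ on $E_U$. Put $c_e=2R_eh-w_e$, so that
\[
c_e\le2D\delta\ \text{ on }E_U,\qquad c_e\ge-2D\delta-\eps\ \text{ on }L\cap E_U .
\]
The displacement $Z-X-h$ is supported on $U$. So by \eqref{eq:expand}, every $U$-stress $\sigma$ satisfies
\begin{equation}\label{eq:dual}
t\|\sigma\|_1\ge\sum\sigma_er_e(Z)\ge\sigma\cdot c .
\end{equation}
With Lemma~\ref{lem:stress}, this gives $t\ge-2D\delta-\eps$.

\emph{The weighted error.} Let $Z^\circ$ attain the minimum in $g(\omega)$. Put $v=Z^\circ-X$ and $q=(\sum\omega_e|v_e|^2)^{1/2}$. Stationarity says that
\begin{equation}\label{eq:equil}
\sum\omega_e\langle x_e+v_e,u_e\rangle=0
\end{equation}
for all $u$ supported on $U$. Taking $u=v-h$ and using \eqref{eq:expand},
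\begin{align}
g(\omega)&=\omega\cdot c-q^2+2\sum\omega_e\langle v_e,h_e\rangle\notag\\
&\le\omega\cdot c-q^2+2q\delta.\label{eq:g}
\end{align}
Taking coordinate vectors for $u$ gives $\|R_U^T\omega\|_\infty\le\sum\omega_e|v_e|\le q$. By Lemma~\ref{lem:split}, $\omega=\sigma+\rho$ with $\mu=\|\rho\|_1\le\kappa q$ and $\|\sigma\|_1=1-\mu$. Now \eqref{eq:dual} and \eqref{eq:g} give
\[
t-\eta^2\le g(\omega)\le(1-\mu)t+2D\delta\mu-q^2+2q\delta .
\]
Using the lower bound on $t$, we obtain
\[
q^2\le\eta^2+2q\delta+\kappa q(4D\delta+\eps).
\]
Hence $q\le\eta+6\Theta\delta+\kappa\eps$, and so
\begin{equation}\label{eq:q}
q+\eta\le6\Theta(\delta+\tau).
\end{equation}
By \eqref{eq:equil} we also have
\[
\sum\omega_e|z_e-z_e^\circ|^2=\sum\omega_er_e(Z)-g(\omega)\le\eta^2 .
\]
Therefore
\begin{equation}\label{eq:edge}
\sqrt{\omega_e}\,|z_e-x_e|\le q+\eta\qquad(e\in E_U).
\end{equation}

\emph{The weight of the chosen link.} Let $\gamma$ be the total weight of $\partial U$, and let $a$ be the position of an anchor. Apply \eqref{eq:equil} with $u_j=x_j-a$ for $j\in U$. Then $|u_e|\le D$ on $E_U$, and $u_e=x_e$ on $E_U\setminus\partial U$. By \eqref{eq:kappa},
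\[
Dq\ge\sum\omega_e\langle x_e,u_e\rangle\ge\frac{1-\gamma}{\kappa^2}-\gamma D^2\ge\frac1{\kappa^2}-2\gamma D^2 .
\]

Let $i$ be the agent fixed in this round. If $q\le1/(2\kappa^2D)$, then $\gamma\ge1/(4\Theta^2)$. The chosen link then has weight at least $1/(4m\Theta^2)$, and \eqref{eq:edge} gives
\[
|z_i-x_i|\le\delta+2\sqrt m\,\Theta(q+\eta).
\]
If $q>1/(2\kappa^2D)$, then $z_i\in\conv(A)$ gives $|z_i-x_i|\le D\le2\Theta^2q$. In both cases \eqref{eq:q} completes the proof.
\end{proof}

Lemma~\ref{lem:round} applies in every round up to and including the one that fixes the last pinned agent. Initially $\delta=0$, and each such round multiplies $\delta+\tau$ by at most $13\sqrt m\,\Theta^3$. This proves (a).

\subsection{Proof of part (b)}

Say that $u$ \emph{moves} $e$ if $u_e\ne0$. By connectivity, every $u\ne0$ moves some link. Call $Z$ \emph{tight} for $y$ if, for every $u\ne0$, one of the moved links with largest residual $r_e(Z)$ has $\langle z_e,u_e\rangle\ge0$. The existence and uniqueness in the next lemma adapt \cite[Theorem 1.2]{ss}.

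\begin{lemma}\label{lem:tight}
Each $y$ has a unique tight placement $Z(y)$, and $Z(y)$ is continuous in $y$. Passing from $Z(y)$ to any other placement strictly increases the largest residual among the moved links.
\end{lemma}

\begin{proof}
By connectivity, $\max_{e\in E}r_e$ has compact sublevel sets. So some $Z$ lexicographically minimizes the list of residuals sorted in decreasing order. If $u$ violated tightness, a small step along $u$ would lower the largest residual among the moved links and leave the unmoved links unchanged. This would lower the sorted list. Hence $Z$ is tight.

Let $Z$ be tight and $u\ne0$. The link $e$ provided by tightness satisfies $r_e(Z+u)\ge r_e(Z)+|u_e|^2>r_e(Z)$. This proves the last assertion. Applying it in both directions proves uniqueness.

It also shows that $Z(y)$ minimizes $\max_{e\in E}r_e$, so $Z(y)$ is locally bounded in $y$. For a fixed $u$, violation of tightness is an open condition on $(Z,y)$. The map $y\mapsto Z(y)$ therefore has a closed graph, and is continuous.
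\end{proof}

Assume from now on that the LOS network is non-contractible. Then
\begin{equation}\label{eq:nc}
\text{every $u\ne0$ moves some $e\in L$ with $R_eu\ge0$.}
\end{equation}
Otherwise $X+su$ would lengthen no link of $L$ for small $s>0$.

\begin{lemma}\label{lem:quad}
The number $\nu=\|Z(y)-X\|_1$ satisfies $\nu\le\frac\lambda2(\eps+\nu^2)$.
\end{lemma}

\begin{proof}
Put $Z=Z(y)$ and $v=Z-X$, and assume $v\ne0$. Consider the cone of displacements $u$ such that, for each row $\pi$ of $Q$, the number $\pi u$ is zero or has the same sign as $\pi v$. In particular, $\pi u=0$ whenever $\pi v=0$. This polyhedral cone contains $v$. It is pointed, because $Q$ has full column rank.

By Carath\'eodory's theorem, $v$ is a sum of at most $kN$ nonzero vectors on extreme rays of the cone. Let $u$ be one of them. The signs of all the summands agree, so $|\pi u|\le|\pi v|$ for every row $\pi$. The rows that vanish on $u$ have rank $kN-1$.

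By \eqref{eq:nc}, there is a moved link $e\in L$ with $R_eu\ge0$. Tightness, applied to $-u$, gives a moved link $f$ with
\[
r_f(Z)\ge r_e(Z),\qquad\langle z_f,u_f\rangle\le0 .
\]
The coordinates of $u_f$ are given by rows of $Q$, so $\langle v_f,u_f\rangle\ge|u_f|^2>0$. It follows that
\[
R_fu=\langle z_f,u_f\rangle-\langle v_f,u_f\rangle<0 .
\]
The row $\pi=R_e-R_f$ therefore satisfies $0<\pi u\le\pi v$. By \eqref{eq:expand},
\begin{align*}
2\pi v&=r_e(Z)-r_f(Z)+w_e-w_f-|v_e|^2+|v_f|^2\\
&\le\eps+\nu^2 .
\end{align*}

Append $\pi$ to $kN-1$ independent rows that vanish on $u$. This gives a nonsingular submatrix $B$ of $Q$ with $Bu=(0,\dots,0,\pi u)^T$. Hence $\|u\|_1\le\kappa(\eps+\nu^2)/2$. Summing over the at most $kN$ vectors proves the lemma.
\end{proof}

Suppose that $\lambda^2\eps<1$. For $0\le s\le1$, let $\nu(s)$ be the number in Lemma~\ref{lem:quad} for the data $d_e^2+sw_e$. These data satisfy \eqref{eq:model} with the same $\eps$. At $s=0$ all residuals of $X$ vanish, so $X$ is tight by \eqref{eq:nc}, and $\nu(0)=0$.

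Lemma~\ref{lem:quad} excludes the value $\nu(s)=1/\lambda$. By continuity, $\nu(1)<1/\lambda$. The lemma then gives $\nu(1)\le\lambda\eps/2+\nu(1)/2$. Thus $Z^*=Z(y)$ satisfies
\[
\|Z^*-X\|_1\le\lambda\eps<1/\lambda .
\]
By \eqref{eq:kappa}, this also shows that $z_e^*\ne0$ for every link.

We now check that Algorithm 2 with $\eta=0$ returns $Z^*$. Suppose the agents fixed so far agree with $Z^*$, and Step 1 returns $(Z,\omega)$. All links moved by $Z-Z^*$ lie in $E_U$. Lemma~\ref{lem:tight} therefore gives $t(Z^*)\le t(Z)\le g(\omega)$. So both $Z$ and $Z^*$ minimize $\sum\omega_er_e$. By strict convexity of the squared norm, $z_e=z_e^*$ whenever $\omega_e>0$.

If $\omega$ vanished on $\partial U$, then putting all agents of $U$ at one point would give a smaller weighted sum than $Z^*$ does, because $z^*_e\ne0$. So the link chosen in Step 2 has positive weight, and its end $i\in U$ has $z_i=z_i^*$. By induction, $\hat X=Z^*$.

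This proves the second assertion of (b). Since $\lambda\le D\lambda^2$, it also proves the first when $\lambda^2\eps<1$. If $\lambda^2\eps\ge1$, then $\hat x_i\in\conv(A)$ gives $|\hat x_i-x_i|\le D\le D\lambda^2\eps$.

\subsection{Proof of part (c)}

Write each free position as a convex combination of the anchors. Then $t$ is an explicit convex function on a product of simplices. The function $g$ is concave on a simplex. For rational $\omega>0$, one linear system gives the minimizer $Z^\circ$, and with it the value $g(\omega)$ and the supergradient $(r_e(Z^\circ))_e$.

All positions involved lie in $\conv(A)$. So both functions have Lipschitz constants of polynomial bit length, independent of the round. The ellipsoid method \cite{gls} optimizes each to accuracy $\eta^2/4$ in polynomial time, and their optimal values agree.

Finally, round the convex coefficients, keeping them nonnegative with sum one, to a dyadic grid fine enough that $t$ changes by at most $\eta^2/2$. One grid, with polynomially many bits in the input length and $\log(1/\eta)$, serves for all rounds. The bit lengths of the fixed positions therefore do not grow, and there are $N$ rounds. \hfill$\square$

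\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}

A set of positive measure contains a generic configuration. Suppose $L$ is non-contractible there. Any configuration of $G$ with the same edge lengths can be moved by an isometry to have the same anchors, and then it has the same agents. So $G$ has a globally rigid generic configuration. Global rigidity of one generic configuration implies it for all of them \cite{ght}.

Conversely, let $G$ be generically globally rigid. By \cite[Theorem 2.10]{cgt}, some generic configuration has a positive semidefinite equilibrium stress matrix $\Omega$ of rank $N+M-k-1$. This is a Laplacian of $G$, with real edge weights, whose kernel consists of the affine functions of the node positions. An affine function that vanishes on $k+1$ generic anchors is zero. So the block of $\Omega$ indexed by the agents is positive definite.

For weights $\omega\in\R^L$ with invertible agent block, the equilibrium equations $\sum_j\omega_{ij}(x_i-x_j)=0$ at the agents have a unique solution $X=\Phi(\omega,A)$. The map $(\omega,A)\mapsto(\Phi(\omega,A),A)$ is rational over $\mathbb Q$. Its image is semialgebraic over $\mathbb Q$ and contains a generic point, so it has interior.

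By Sard's theorem, the derivative of this map is surjective somewhere. Since its minors are rational functions, it is surjective on a dense open set, and in particular at a point with $\omega>0$. Positive weights therefore produce an open set of configurations $(X,A)$. At each of them, every placement $Z$ satisfies
\[
\sum_{e\in L}\omega_e\bigl(|z_e|^2-d_e^2\bigr)=\sum_{e\in L}\omega_e|z_e-x_e|^2 .
\]
The right side is positive unless $Z=X$, because the agent block is invertible. These configurations are thus non-contractible. \hfill$\square$

\end{document}
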